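# A Sharp Approximation Threshold for Pruning Decision Trees Under Many Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the pruning of a decision tree to minimize a nonnegative leaf penalty subject to $K$ budget constraints with nonnegative coefficients, in the 0–1 model of Sherali, Hobeika, and Jeenanunta (2009). Let $W\ge1$ be the smallest ratio of a budget to one of its coefficients. A $(C,\rho)$-approximation has at most $C$ times the optimal penalty and uses at most $\rho$ times each budget. For instances with $K\le W^\kappa$, where $\kappa>0$ is fixed and is not an integer, we show that such an approximation can be found in polynomial time if $1/C+\lceil\kappa\rceil/\rho<1$, and that finding one is NP-hard if $1/C+\lceil\kappa\rceil/\rho>1$. For all $K$, $W$, and $\varepsilon\in(0,1]$, we also round the linear programming relaxation of the model to a pruning whose penalty is within a factor $1+\varepsilon$ of the relaxation's value and whose budgets are exceeded by a factor $O(\varepsilon^{-1}(1+\log K/\log(2W/\varepsilon)))$. This bound is best possible for that relaxation, up to a constant factor. None of these guarantees depends on the size of the tree.

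*Key words:* decision trees; pruning; integer programming; side-constraints; approximation algorithms; integrality gap

## 1. Introduction and Motivation

A decision tree is usually grown until it overfits its data and is then pruned. The classical pruning methods trade one error measure against one measure of size (Breiman et al. 1984, Chou et al. 1989, Li et al. 2001). An application may impose many more requirements. It may limit the number of leaves, the number of leaves of each of several kinds, and the loss incurred on each of many subpopulations.

Sherali et al. (2009) proposed a 0–1 model for this situation. They proved that its basic constraints are totally unimodular, and that the problem remains polynomially solvable with a constraint on the number of leaves. For arbitrary side-constraints the problem is NP-hard. They argued that the tree structure nevertheless makes it much easier to solve, and supported this by experiments with up to five side-constraints. This leaves a basic question: how much does that structure guarantee when the side-constraints are numerous, and could any other method guarantee more?

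Earlier work gives partial answers. Lin et al. (1992) established NP-hardness for certain single constraints, and Harviainen et al. (2025) classified the complexity of pruning with bounds on size and error. Nan et al. (2016) extended the totally unimodular model to forests with feature costs. For a fixed number $K$ of budgets, scaling and dynamic programming give an approximation scheme whose running time is exponential in $K$ (see Papadimitriou and Yannakakis 2000).

When $K$ is part of the input, the closest results concern more general or more special problems. Pruning a tree with $n$ nodes is a shortest-path problem on a series-parallel graph. For such graphs, Li et al. (2024) approximate the largest of $K$ path lengths within $O(\log n\log K)$. Bamas et al. (2025) obtain polylogarithmic violations, in quasi-polynomial time, for general dynamic programs with packing constraints. For trees, routine independent sampling of nodes from the relaxation exceeds the budgets by a factor $O(\log(nK))$. The special case of choosing one item from each of several groups has an $O(\log K/\log\log K)$-approximation (Kasperski et al. 2015). In that special case, randomized rounding exceeds the budgets by only a factor $1+o(1)$ once each budget is much larger than $\log K$ times its coefficients (Raghavan and Thompson 1987).

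The main contribution of this paper is to answer the above question for nonnegative penalties and coefficients. Let the *width* $W$ be the smallest ratio of a budget to one of its coefficients. The governing quantity turns out to be $\log K/\log W$.

* **An exact threshold (Theorem 1).** Suppose that $K\le W^\kappa$ for a fixed nonintegral $\kappa>0$. A penalty factor $C$ and a budget factor $\rho$ can be attained together in polynomial time if $1/C+\lceil\kappa\rceil/\rho<1$. They cannot if $1/C+\lceil\kappa\rceil/\rho>1$, unless P = NP. In particular, when only the budgets matter, the threshold is exactly $\lceil\kappa\rceil$. It rises by one each time $\kappa$ passes an integer.
* **The integrality gap (Theorem 2).** For every $K$ and $W$, we determine up to a constant factor how far the budgets must be exceeded to come within $1+\varepsilon$ of the value of the linear programming relaxation. For fixed $\varepsilon$, the answer is $\Theta(1+\log K/\log 2W)$.

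For all but bounded widths, the positive half of Theorem 1 is obtained by rounding the unmodified relaxation of the model of Sherali et al. (2009). In this regime, therefore, no polynomial-time method improves on the worst-case trade-off of that relaxation, apart from the boundary of the region, unless P = NP. Trees also behave quite differently from independent choices. A width that is polylogarithmic in $K$ still leaves a gap of order $\log K/\log\log K$.

Several of our tools are standard. We count fractional variables at an extreme point as in multi-budgeted optimization (see Grandoni et al. 2014). Our layers are a variant of the heavy-path decomposition of Sleator and Tarjan (1983), and we derandomize by the method of Raghavan (1988). The hardness proof starts from a hypergraph coloring theorem of Guruswami and Lee (2018). Colorings were used earlier to prove hardness of vector scheduling by Chekuri and Khanna (2004). To our knowledge, the layered rounding, the matching constructions, and the resulting threshold are new.

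The paper is organized as follows. In §2, we state the model and develop the rounding strategy. Section 3 establishes the threshold. Section 4 gives an illustrative example and determines the integrality gap, and §5 concludes.

## 2. A Rounding Strategy for Constrained Pruning

Let $T$ be a rooted tree with node set $\mathcal N$ and terminal nodes $\widetilde T$. Let $p(h)$ be the set of proper ancestors of node $h$. A *chain* will always mean a path from the root to a terminal node. An *antichain* is a set of nodes none of which is an ancestor of another. Our algorithms apply to any rooted tree, and our lower bounds use binary trees.

Let $E_0\subseteq\mathcal N$ be a possibly empty set of nodes that are not permitted to become leaves. A *pruning* is a set $E\subseteq\mathcal N\setminus E_0$ that meets every chain exactly once. It is the leaf set of a pruned tree, and we call the proper ancestors of its members *expanded*. With $z$ as the incidence vector of $E$, the model of Sherali et al. (2009) is

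$$
\begin{aligned}
\text{PP:}\quad\text{Minimize}\quad&\sum_h f(h)z_h\\
\text{subject to}\quad&z_h+\sum_{u\in p(h)}z_u=1\quad\forall h\in\widetilde T,&&\text{(1a)}\\
&\sum_h\alpha_{kh}z_h\le\beta_k\quad\forall k=1,\dots,K,&&\text{(1b)}\\
&z_h=0\ \ \forall h\in E_0,\qquad z\text{ binary}.&&\text{(1c)}
\end{aligned}
$$

Throughout, the data are rational, with $f\ge0$, $\alpha\ge0$, and $\beta>0$. This covers upper bounds on the number of leaves, on the total error, and on the loss of any subpopulation.

A node with $\alpha_{kh}>\beta_k$ for some $k$ occurs in no feasible solution, so we place it in $E_0$ at the outset. The width then satisfies

$$
W\equiv\min\{\beta_k/\alpha_{kh}:\ h\notin E_0,\ \alpha_{kh}>0\}\ge1.
$$

(If this set is empty, the side-constraints are vacuous.) Let LP be the relaxation in which $z\ge0$ replaces the binary restriction, and let $\nu(\cdot)$ denote an optimal value. Write $a_{kh}=\alpha_{kh}/\beta_k$. The *penalty* and the *violation* of a pruning $E$ are

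$$
f(E)=\sum_{h\in E}f(h),\qquad \operatorname{viol}(E)=\max_k\sum_{h\in E}a_{kh}.
$$

**Definition 1.** Let $C,\rho\ge1$. A *$(C,\rho)$-approximation* for a feasible instance of PP is a pruning $E$ with $f(E)\le C\,\nu(\mathrm{PP})$ and $\operatorname{viol}(E)\le\rho$.

Given a feasible solution $z$ to LP, associate with each node the interval

$$
I_h=[s_h,\ s_h+z_h),\qquad\text{where }s_h=\sum_{u\in p(h)}z_u.
$$

By (1a), the intervals along any chain partition $[0,1)$. Call a node with $z_h>0$ *closing* if $s_h+z_h=1$, and *partial* otherwise. Along each chain, the nodes with positive values consist of some partial nodes followed by exactly one closing node.

The first result is what makes our bounds independent of the size of $T$.

**Proposition 1.** *An extreme point $z$ of* LP *has at most $K$ partial nodes.*

**Proof.** For a partial node $h$, define a vector $d^h$ with entry $1$ at $h$, entry $-1$ at each closing descendant of $h$, and zeros elsewhere. A chain through $h$ contains exactly one closing descendant of $h$, and any other chain contains none. Thus $d^h$ sums to zero along every chain.

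These vectors vanish outside the support of $z$. They are linearly independent, because each has exactly one nonzero entry among the partial nodes, at its own node. If there were more than $K$ of them, some nonzero combination $d$ would satisfy $\sum_h\alpha_{kh}d_h=0$ for all $k$. Both $z+\gamma d$ and $z-\gamma d$ would then be feasible for small $\gamma>0$, a contradiction. □

The next result is a standard consequence of the integrality of (1a).

**Proposition 2.** *Let $y\ge0$ vanish on $E_0$ and have sum at least $\sigma>0$ along every chain. Then a pruning $E$ in the support of $y$ with $f(E)\le\sigma^{-1}\sum_hf(h)y_h$ can be found in polynomial time.*

**Proof.** Define intervals from $y$ as above. Draw $\theta$ uniformly from $[0,\sigma)$, and select the nodes whose intervals contain $\theta$. Each chain contains exactly one selected node, and $h$ is selected with probability at most $y_h/\sigma$. Hence some pruning in the support of $y$ satisfies the bound. A least-penalty pruning in that support is found bottom-up, by comparing each node of the support with the best prunings of its children's subtrees. □

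Our strategy is to replace $z$ by a vector $y$ that retains most of the mass on every chain and has a sparse support. The support will be so sparse that *every* pruning within it has small violation. Proposition 2 then takes care of the penalty.

**Proposition 3.** *Let $D$ and $b$ be positive integers with $b^D\ge K$. Let $r>D$ and $t,\varepsilon\in(0,1]$ be rational. If* LP *is feasible, then a pruning $E$ satisfying*

$$
f(E)\le(1+\varepsilon)\frac{r}{r-D}\,\nu(\mathrm{LP}),\tag{2a}
$$

$$
\operatorname{viol}(E)\le(1+t)\,r+\frac bW\Bigl(1+\frac2t\ln\frac{2K}{\varepsilon}\Bigr)\tag{2b}
$$

*can be found deterministically, in time polynomial in $r$ and in the encoding length of the data and parameters.*

**Proof.** Compute an optimal extreme point $z$ of LP, and put $\eta=b/W$.

*Step 1: Layers and clusters.* Form a forest $F$ on the partial nodes by joining each one to its nearest partial proper ancestor, if it has one. Let $\lambda(h)$ be the number of leaves of $F$ in the subtree of $F$ rooted at $h$. By Proposition 1, $1\le\lambda(h)\le K$.

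For $i=1,\dots,D-1$, let *layer $i$* consist of the partial nodes with $b^{i-1}\le\lambda(h)<b^i$. Let *layer $D$* consist of those with $\lambda(h)\ge b^{D-1}$. A *cluster* is a connected component, in $F$, of one of the layers $1,\dots,D-1$. Each cluster has a unique top node. We need three properties.

(i) An antichain within a cluster has at most $b$ nodes. Indeed, in layer $i$ its members have disjoint sets of at least $b^{i-1}$ leaves of $F$ below them, whereas the top node has fewer than $b^i$.

(ii) An antichain within layer $D$ has at most $K/b^{D-1}\le b$ nodes, by the same count.

(iii) A chain meets at most one cluster in each layer. If it meets a cluster with top node $g$, the intervals of its nodes in that cluster partition an interval $[s_g,s_g+\ell)$ for some $\ell\le1$. This holds because $\lambda$ is nonincreasing down the chain, so that the nodes of one layer are consecutive among the partial nodes of the chain.

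*Step 2: Sampling.* For each cluster $B$, with top node $g$, and each $j=0,\dots,\lceil r\rceil-1$, perform an independent *trial* $\tau=(B,j)$. The trial draws $\theta_\tau$ uniformly from the window

$$
[\,s_g+j/r,\ s_g+(j+1)/r\,)
$$

and selects the set $A_\tau=\{h\in B:\theta_\tau\in I_h\}$. This set is an antichain, because a node and its ancestor have disjoint intervals.

Let $X_h$ be the number of trials that select $h$. The windows of $B$ are disjoint, have length $1/r$, and cover $I_h$ for each $h\in B$. Hence $\mathbb E X_h=rz_h$. Define

$$
y_h=\begin{cases}
X_h/r&\text{if $h$ belongs to a cluster,}\\
z_h&\text{if $h$ is in layer $D$, or is closing with $z_h\ge1/r$,}\\
0&\text{otherwise.}
\end{cases}
$$

Then $\mathbb Ey\le z$, and $y$ vanishes outside the support of $z$.

*Step 3: The retained mass.* We claim that, for every outcome of the trials,

$$
y\text{ has sum at least }1-D/r\text{ along every chain.}\tag{3}
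$$

Suppose that a chain has $z$-mass $\ell$ in some cluster. By (iii), its intervals there cover $\lfloor r\ell\rfloor$ whole windows. Each corresponding trial selects a node of the chain. Its $y$-mass in the cluster is therefore at least $\lfloor r\ell\rfloor/r>\ell-1/r$.

The chain thus loses less than $1/r$ in each of at most $D-1$ clusters. It loses less than $1/r$ at its closing node, and nothing in layer $D$. This proves (3).

*Step 4: Fixing the trials.* Put

$$
Y_{k\tau}=\sum_{h\in A_\tau}a_{kh},\qquad Y_k=\sum_\tau Y_{k\tau},\qquad
\mu_k=\mathbb EY_k=r\sum_{h\text{ in a cluster}}a_{kh}z_h .
$$

By (i), $0\le Y_{k\tau}\le\eta$. Define

$$
\Psi_k=\prod_\tau\frac{1+tY_{k\tau}/\eta}{1+t\,\mathbb EY_{k\tau}/\eta},\qquad
\Phi=\frac{\sum_hf(h)y_h}{\nu(\mathrm{LP})}+\frac\varepsilon K\sum_{k=1}^K\Psi_k .
$$

If $\nu(\mathrm{LP})=0$, then $f$ vanishes on the support of $z$, and we omit the first term of $\Phi$. Independence gives $\mathbb E\Psi_k=1$, so $\mathbb E\Phi\le1+\varepsilon$.

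There are at most $K\lceil r\rceil$ trials, and each has at most $2K+1$ distinct outcomes. The conditional expectation of $\Phi$, given some of the outcomes, can be computed in rational arithmetic: an unfixed trial contributes its mean to the first term and a factor of one to each $\Psi_k$. Fix the trials one at a time, each time minimizing this conditional expectation. At the end, $\Phi\le1+\varepsilon$, and consequently

$$
\sum_hf(h)y_h\le(1+\varepsilon)\nu(\mathrm{LP}),\qquad\Psi_k\le2K/\varepsilon\quad\forall k.\tag{4}
$$

Because $(1+t)^x\le1+tx$ on $[0,1]$ and $1+x\le e^x$, we obtain $(1+t)^{Y_k/\eta}\le(2K/\varepsilon)\,e^{t\mu_k/\eta}$. Taking logarithms and using $\ln(1+t)\ge t/(1+t)$ gives

$$
Y_k\le(1+t)\mu_k+\frac{2\eta}{t}\ln\frac{2K}\varepsilon\quad\forall k.\tag{5}
$$

*Step 5: The pruning.* Apply Proposition 2 to $y$ with $\sigma=1-D/r$. By (3) and (4), the resulting pruning $E$ satisfies (2a).

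Now fix $k$, and split $\sum_{h\in E}a_{kh}$ into three parts. Each node of $E$ that lies in a cluster was selected by some trial, so these nodes contribute at most $Y_k$. Each closing node of $E$ has $rz_h\ge1$, so these contribute at most $r\sum_{h\text{ closing}}a_{kh}z_h$. The nodes of $E$ in layer $D$ form an antichain, so by (ii) they contribute at most $\eta$. Adding the three parts, and using (5) and $\sum_ha_{kh}z_h\le1$, gives (2b). □

**Remark 1.** Two features of the proof are needed for a sharp constant. First, the coverage (3) holds for every outcome, so no union bound over the chains is required. Second, layer $D$ is not rounded at all. It may contain many nodes, but a pruning can use at most $b$ of them.

## 3. The Approximation Threshold

We now state the main result.

**Theorem 1.** *Fix a nonintegral $\kappa>0$ and constants $C,\rho\ge1$. Put $D=\lceil\kappa\rceil$, and consider the instances of* PP *with $K\le W^\kappa$.*

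*(a) If $1/C+D/\rho<1$, a $(C,\rho)$-approximation can be found in deterministic polynomial time.*

*(b) If $1/C+D/\rho>1$, finding a $(C,\rho)$-approximation is NP-hard. This holds even if $T$ is a complete binary tree, $E_0=\varnothing$, and all $\alpha_{kh}\in\{0,1\}$.*

### 3.1. Attaining the Threshold

**Proof of Theorem 1(a).** The hypothesis says that $\rho>D$ and $\rho/(\rho-D)<C$. We can therefore fix rationals $r\in(D,\rho)$ and $t,\varepsilon\in(0,1]$ such that

$$
(1+\varepsilon)\frac r{r-D}\le C,\qquad(1+t)r<\rho .
$$

Apply Proposition 3 with $b=\lceil K^{1/D}\rceil\le2W^{\kappa/D}$. The second term of (2b) is $O(W^{\kappa/D-1}\log2W)$, which tends to zero as $W$ grows because $\kappa<D$. Hence there is a constant $W_0$ such that, for $W\ge W_0$, we obtain $f(E)\le C\nu(\mathrm{LP})\le C\nu(\mathrm{PP})$ and $\operatorname{viol}(E)\le\rho$.

If $W<W_0$, then $K<W_0^\kappa$ is bounded, and the usual scaling argument applies. Let $m=|\widetilde T|$, fix a rational $\gamma\in(0,\rho-1]$, and round each $a_{kh}$ down to a multiple of $\gamma/m$. For each subtree, compute bottom-up the least penalty for each vector of rounded sums in $[0,1]^K$. There are at most $(m/\gamma+1)^K$ such vectors. The best pruning found at the root has penalty at most $\nu(\mathrm{PP})$. It has at most $m$ leaves, so its true violation is at most $1+\gamma\le\rho$. □

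### 3.2. Hardness Beyond the Threshold

We use the following form of the main theorem of Guruswami and Lee (2018). Vertex sets are measured by a probability measure $w$ that is given with the hypergraph.

> **Rainbow coloring theorem.** Fix integers $q,Q\ge2$ and a real $\delta>0$. Given a $qQ$-uniform hypergraph $(V,\mathcal H)$, it is NP-hard to distinguish between the following cases.
>
> YES: There is a coloring of $V$ with $q$ colors in which every color appears at least $Q-1$ times in every hyperedge.
>
> NO: Every subset of $V$ of measure at least $\delta$ contains a hyperedge.

It is convenient to describe our trees as $\Delta$-ary trees, where $\Delta\ge2$ is a power of two. To make such a tree binary, we connect each nonterminal node to its $\Delta$ children through a complete binary tree of *auxiliary* nodes. These have zero coefficients, and are kept from becoming leaves either by a penalty or by membership in $E_0$. The words *child* and *level* will refer to the $\Delta$-ary tree.

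**Proof of Theorem 1(b).**

*Parameters.* Choose a rational $r$ with

$$
r\ge D,\qquad r>\rho,\qquad1/C+D/r>1.\tag{6}
$$

If $\rho<D$, take $r=D$. Otherwise, take $r$ slightly larger than $\rho$. Write $r=q/c$ for positive integers $c$ and $q\ge2$. By (6), we can fix $Q\ge2$ and $\xi\in(0,1)$ such that

$$
(1-\xi)\frac{qQ}{cQ+q}>\rho,\qquad C\Bigl(1-\frac Dr\Bigr)<1-\xi.\tag{7}
$$

Let $(V,\mathcal H)$ be an instance of the rainbow coloring theorem with $\delta=\xi^D/D$. By adding isolated vertices of measure zero, we may assume that $|V|$ is a power of two. Let $\Delta$ be the least power of two with $\Delta^{\kappa-D+1}\ge2|\mathcal H|$. The exponent is a positive constant, so $\Delta$ is polynomially bounded.

*Construction.* Let the *template* be the complete $\Delta$-ary tree with levels $0,\dots,D$. Make one copy of it for each $u\in V$, and write $(u,v)$ for the copy of the template node $v$. Join the roots of the copies by a complete binary tree of further auxiliary nodes. The resulting tree $T$ is a complete binary tree of polynomial size.

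The root of copy $u$ has penalty $w(u)$. Every auxiliary node has penalty $1$, and all other nodes have penalty $0$. For each hyperedge $e$ and each nonterminal template node $v$, impose the side-constraint

$$
\sum_{u\in e}\ \sum_{v'\text{ a child of }v}z_{(u,v')}\le(cQ+q)\Delta.\tag{8}
$$

The coefficients are 0 or 1, and $W\ge\Delta$. Moreover,

$$
K\le2|\mathcal H|\Delta^{D-1}\le\Delta^\kappa\le W^\kappa .
$$

*The YES case.* Take the $cD\le q$ color classes of largest measure, and assign $c$ of them to each of the levels $1,\dots,D$. Assign the remaining classes to level $0$. In copy $u$, choose as leaves all nodes at the level assigned to the color of $u$.

The penalty is at most $1-cD/q=1-D/r$. In any hyperedge, a given set of $c$ colors appears at most

$$
qQ-(q-c)(Q-1)\le cQ+q
$$

times. Only the vertices whose colors are assigned to the level below $v$ contribute to (8), and each of them contributes $\Delta$. Thus the instance is feasible, with $\nu(\mathrm{PP})\le1-D/r$.

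*The NO case.* Let $E$ be any pruning with $f(E)<1-\xi$. We show that $\operatorname{viol}(E)>\rho$. No auxiliary node is in $E$, and the set $U$ of vertices whose copies have an expanded root satisfies $w(U)>\xi$.

Call a template node $v$ *full for $u$* if $(u,v)$ is expanded and at least $(1-\xi)\Delta$ of its children are in $E$. Every child of an expanded node is either in $E$ or is itself expanded. Hence an expanded node that is not full has more than $\xi\Delta$ expanded children. An expanded node at level $D-1$ is always full.

Let $v_0,\dots,v_{D-1}$ be a random path in the template that starts at the root and moves to a uniformly chosen child at each step. Fix $u\in U$. If $(u,v_j)$ is expanded but not full, then $(u,v_{j+1})$ is expanded with conditional probability greater than $\xi$. By backward induction on $j$, the path therefore contains a node that is full for $u$ with probability at least $\xi^{D-1}$. Summing over $u\in U$ gives

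$$
\sum_{j=0}^{D-1}\mathbb E\,w\bigl(\{u:v_j\text{ is full for }u\}\bigr)\ \ge\ \xi^D .
$$

So there is a single template node $v$ that is full for a set of vertices of measure at least $\xi^D/D=\delta$. That set contains a hyperedge $e$. The left-hand side of (8) for $(e,v)$ is then at least $qQ(1-\xi)\Delta$, and (7) gives $\operatorname{viol}(E)>\rho$.

*Conclusion.* In the YES case, a $(C,\rho)$-approximation has violation at most $\rho$ and, by (7), penalty less than $1-\xi$. In the NO case, no pruning has both properties. Running an approximation algorithm for its polynomial time bound and checking its output would distinguish the two cases. □

**Remark 2.** Theorem 1 also locates the threshold when $f\equiv0$, so that only the budgets and $E_0$ matter. Every violation $\rho>\lceil\kappa\rceil$ is attainable on feasible instances, by part (a) with $C$ large. For $1\le\rho<\lceil\kappa\rceil$, the reduction uses $r=D$, and its YES solution has penalty zero. Moving the nodes of positive penalty into $E_0$ shows that attaining such a $\rho$ is NP-hard.

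## 4. Illustrative Example and the Integrality Gap

The following example shows where the two terms of the threshold come from. Take one complete $\Delta$-ary tree with levels $0,\dots,D$, with its auxiliary nodes in $E_0$. The root has penalty $1$, and all other nodes have penalty $0$. For some $r\ge D$, require that at most $\Delta/r$ children of each nonterminal node be leaves. Then $K\le2\Delta^{D-1}$ and $W=\Delta/r$.

The relaxation can place mass $1/r$ on every node of levels $1,\dots,D$, and mass $1-D/r$ on the root. Hence $\nu(\mathrm{LP})\le1-D/r$. A pruning, however, has only two options. It can consist of the root, at penalty $1$. Otherwise it has a lowest expanded node, all of whose children are leaves, and its violation is $r$.

For instance, let $D=2$, $\Delta=1024$, and $r=4$. There are $1025$ side-constraints, and each budget is $256$ times its coefficients. Nevertheless, every pruning either has at least twice the penalty of the relaxation or uses four times some budget.

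In general, choose $r$ as in (6) and let $\Delta$ be large. Then $K\le W^\kappa$, and no pruning has both $f(E)\le C\nu(\mathrm{LP})$ and $\operatorname{viol}(E)\le\rho$. So the threshold of Theorem 1 is also exact for the relaxation, without any complexity assumption.

We next treat all values of $K$ and $W$. For $\varepsilon\in(0,1]$, put

$$
\Lambda=1+\frac{\log K}{\log(2W/\varepsilon)} .
$$

**Theorem 2.** *Let $K\ge1$, $W\ge1$, and let $\varepsilon\in(0,1]$ be rational.*

*(a) For an instance with $K$ side-constraints, width $W$, and a feasible relaxation, a pruning with $f(E)\le(1+\varepsilon)\nu(\mathrm{LP})$ and $\operatorname{viol}(E)=O(\Lambda/\varepsilon)$ can be found deterministically, in time polynomial in the input length and $1/\varepsilon$. The implied constant is absolute.*

*(b) There is a feasible instance on a binary tree, with at most $K$ side-constraints, 0–1 coefficients, and width at least $W$, in which every pruning with $f(E)\le(1+\varepsilon)\nu(\mathrm{LP})$ has $\operatorname{viol}(E)\ge\Lambda/(164\,\varepsilon)$.*

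**Proof.** Put $\omega=2W/\varepsilon\ge2$.

(a) Apply Proposition 3 with $\varepsilon/3$ in place of $\varepsilon$, and with

$$
b=\lceil\sqrt\omega\rceil,\qquad D=\max\{1,\lceil\log_bK\rceil\},\qquad r=D(1+3/\varepsilon),\qquad t=1 .
$$

The factor in (2a) is $(1+\varepsilon/3)^2\le1+\varepsilon$. Since $D\le2\Lambda$, the first term of (2b) is at most $16\Lambda/\varepsilon$. Since $b/W\le4/(\varepsilon\sqrt\omega)$ and $6/\varepsilon\le3\omega$, the second term is at most

$$
\frac4\varepsilon\cdot\frac{1+2\ln(3\omega)+2\ln K}{\sqrt\omega}.
$$

This is $O(\Lambda/\varepsilon)$, because $\sqrt\omega\ge\ln\omega$.

(b) Let $\Delta$ be the power of two in $[\omega,2\omega)$, and put $D=\lfloor\log K/(10\log\Delta)\rfloor$. Since $\log\Delta\le2\log\omega$, we have $\Lambda\le21+20D$.

If $D=0$, use the preceding example with a single level below the root and $r=1/\varepsilon$. It has one side-constraint, width $\varepsilon\Delta\ge W$, and $\nu(\mathrm{LP})\le1-\varepsilon$. A pruning with $f(E)\le(1+\varepsilon)(1-\varepsilon)<1$ expands the root, and so has violation $1/\varepsilon\ge\Lambda/(21\varepsilon)$.

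Now suppose that $D\ge1$. Take the complete $\Delta$-ary tree with levels $0,\dots,2D$. Place the auxiliary nodes and the nodes of levels $1,\dots,D$ in $E_0$. The root has penalty $1$, and all other nodes have penalty $0$. For every set $S$ of at most $2D$ nonterminal nodes that is connected in the $\Delta$-ary tree, impose

$$
\sum_{v\in S}\ \sum_{h\text{ a child of }v}z_h\le2\varepsilon\Delta.\tag{9}
$$

Such a set is determined by its top node and a depth-first tour of at most $4D$ moves. Each move goes to one of $\Delta$ children or to the parent. The number of side-constraints is therefore at most

$$
\Delta^{2D}(\Delta+1)^{4D}\le\Delta^{10D}\le K .
$$

The width is $2\varepsilon\Delta\ge W$, and the root alone is a feasible pruning.

Assign mass $1-\varepsilon$ to the root and $\varepsilon/D$ to each node of levels $D+1,\dots,2D$. This satisfies (1a) and (9), so $\nu(\mathrm{LP})\le1-\varepsilon$. Hence any pruning $E$ with $f(E)\le(1+\varepsilon)\nu(\mathrm{LP})$ expands the root, and with it all nodes of levels $1,\dots,D$.

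Counting only nodes of the $\Delta$-ary tree, let $v$ be a deepest node that has at least $D$ expanded proper descendants. The root has this property, so $v$ exists. The subtree of each child of $v$ contains at most $D$ expanded nodes. Collect the expanded nodes of these subtrees, one whole subtree at a time, until at least $D$ have been collected. At most $2D-1$ are collected, and together with $v$ they form a connected set $S$ as in (9).

A subtree with $j\ge1$ expanded nodes contains $(\Delta-1)j+1$ members of $E$, each of which is a child of one of those nodes. The left-hand side of (9) for $S$ is thus at least $(\Delta-1)D\ge\Delta D/2$. Since $\Lambda\le41D$, we obtain

$$
\operatorname{viol}(E)\ge\frac D{4\varepsilon}\ge\frac\Lambda{164\,\varepsilon}.\qquad\square
$$

**Remark 3.** With no assumption on the width, and with $\varepsilon$ fixed, Theorem 2 gives violation $O(\log 2K)$ and shows that this is the exact order of the gap of the relaxation. No other polynomial-time method is likely to do much better. Choosing one item from each of several groups is a special case of PP. Each group is represented by a descending path of nodes, and each nonterminal node of the path has a second, terminal child with zero coefficients. For that problem, Kasperski et al. (2015) rule out a ratio $O(\log^{1-\gamma}K)$ for the largest of $K$ costs, for every $\gamma>0$, unless NP has quasi-polynomial algorithms.

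## 5. Summary and Conclusions

We have determined what the tree structure guarantees in the constrained pruning model of Sherali et al. (2009), when the penalties and coefficients are nonnegative. If $K\le W^\kappa$ for a fixed nonintegral $\kappa$, the curve $1/C+\lceil\kappa\rceil/\rho=1$ separates the guarantees that are attainable in polynomial time from those that are NP-hard. For large widths, rounding the model's own relaxation attains every guarantee on the tractable side. For arbitrary $K$ and $W$, the budget violation needed to come within $1+\varepsilon$ of that relaxation is $\Theta(\Lambda/\varepsilon)$ in the worst case. The same parameter explains both results: a chain can pass through about $\log K/\log W$ layers, and each layer costs one rounding loss.

Some questions remain. Theorem 1 does not decide the points on the curve itself, or the exact threshold at integral $\kappa$. When $W$ is subpolynomial in $K$, Theorem 2 is tight for the relaxation, but we have not proved a matching computational lower bound. In particular, a violation of $O(\log K/\log\log K)$ by a different method is not excluded when $W=1$. Finally, our results do not cover lower bounds on the number of leaves, or constraints with coefficients of both signs, such as a bound on the average leaf depth. Extending the analysis to these cases is a natural direction for future research.
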